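\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A short proof of the consensus dichotomy criteria\\
for recurrent averaging inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proskurnikov and Cao (2017) studied the inequality $x(k+1)\le W(k)x(k)$ with
stochastic matrices $W(k)$. They proved that its bounded solutions reach
consensus if every instant starts a product of these matrices whose entries
above a fixed positive threshold form a strongly connected graph with all
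self-loops. They also gave criteria for bidirectional and for static networks.

We prove the sufficiency of all three criteria, with no added assumptions, from
one estimate: an agent's distance to the current maximum is at most a constant
times the total future decrease of that maximum. The proof needs no sorting of
the solution, no induction over limits and no subsequences. We also show that
the first condition, imposed only at large times, is necessary.
\end{abstract}

\section{Introduction}

Many multi-agent systems are close to iterative averaging without being
averaging procedures. The moduli of opinions in a signed network, and the
distances to a feasible point in constrained consensus algorithms, are only
\emph{bounded} by averages of their previous values. Proskurnikov and
Cao~\cite{PC} showed that, under suitable connectivity, this one-sided
constraint forces every bounded solution to consensus. They called the property
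\emph{consensus dichotomy}. Its continuous-time version is studied
in~\cite{PCcont}.

The difficulty is that any agent may lower its value at any time, so neither
the minimum nor the spread of the values is monotone. The proof in~\cite{PC}
therefore sorts the solution at each instant, as does~\cite{PCcont}. Two lemmas
compare neighboring order statistics at different times. A downward induction
then establishes the convergence of each order statistic, by contradiction
along a subsequence. The later survey~\cite{PCC} covers more general reciprocal
interactions. Its Section~4 describes estimates of the spread and methods based
on matrix products as inapplicable to these inequalities.

In this paper we show that a lower bound on matrix products does suffice, and
that it yields an estimate of the spread. Suppose that an agent lies $d$ below
the maximum, and that its present value later enters everybody's average with
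weight at least $\gamma$. Then the maximum must still fall by $\gamma d$. The
maximum of a bounded solution converges, so its remaining fall tends to zero.
If $\gamma>0$ is fixed, then $d$ tends to zero too. The only limit involved is
that of one monotone sequence, and the existence of $\gamma$ is a statement
about the matrices alone.

The ingredients have earlier sources. Enlarging a set of influenced agents
across a cut is a classical device in consensus theory~\cite{BHOT}, and cuts
are crossed in the same way in Lemmas~2 and~3 of~\cite{PC}. For bidirectional
networks, uniform lower bounds on the positive entries of products are due to
Lorenz and to Hendrickx and Blondel; Chazelle~\cite[Theorem~2.5]{Chazelle}
discusses these bounds and gives the optimal constant. Our
inequality~\eqref{eq.drop} is a form of Proposition~2 in~\cite{PC}. Fullmer and
Morse~\cite{FM} use positive products to control distances to a common fixed
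point of paracontractions. Our contribution is to compare the spread with the
remaining fall of the maximum, which makes the analysis of order statistics
unnecessary. The same viewpoint gives a converse (Theorem~\ref{thm.4}) that we
have not seen elsewhere. None of the results just cited is assumed below.

\section{Problem Setup}

\subsection{Preliminaries}

Let $V=\{1,\ldots,n\}$. The indicator vector of $J\subseteq V$ is $\one_J$, and
we abbreviate $\one=\one_V$ and $e_j=\one_{\{j\}}$. Vectors are compared
entrywise. A matrix $P=(p_{ij})$ is \emph{stochastic} if it is non-negative and
$P\one=\one$. Its graph has node set $V$ and an arc $(i,j)$ whenever
$p_{ij}>0$. A strong component is \emph{isolated} if no arc joins it, in either
direction, to another component. Its \emph{period} is the greatest common
divisor of its cycle lengths, and \emph{aperiodic} means period $1$.

For $\ve>0$, we write $P\in S_\ve$ if $P$ is stochastic, $p_{ii}\ge\ve$ for all
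$i$, and the arcs with $p_{ij}\ge\ve$ form a strongly connected graph on $V$.

Two textbook facts~\cite[Ch.~1]{Seneta} are used, in the static case only.
First, the nodes of a strongly connected graph of period $p$ split into
non-empty classes $C_r$, indexed modulo $p$, such that each arc leads from some
$C_{r+1}$ to $C_r$. Second, a stochastic matrix is \emph{primitive} (has an
entrywise positive power) exactly when its graph is strongly connected and
aperiodic.

\subsection{The inequality and its dichotomy}

Given stochastic $n\times n$ matrices $W(k)$, consider
\begin{equation}\label{eq.ineq}
x(k+1)\le W(k)x(k),\qquad k\ge0 .
\end{equation}
Put $\Phi(m,k)=(\vp_{ij}(m,k))=W(m-1)\cdots W(k)$ for $m>k$, and
$\Phi(k,k)=I$. Non-negative matrices preserve inequalities, so
$x(m)\le\Phi(m,k)x(k)$. Hence the maximum of a solution is non-increasing. We
write
\[
M(k)=\max_i x_i(k),\qquad c=\lim_{k\to\infty}M(k).
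\]
A solution that is bounded from below is thus bounded, and its $c$ is finite.

\begin{defn}[\cite{PC}]
We call~\eqref{eq.ineq} \emph{dichotomic} if all its bounded solutions
converge, and \emph{consensus dichotomic} if they all converge to multiples
of~$\one$.
\end{defn}

\section{Main Results}

Theorems~\ref{thm.1}--\ref{thm.3} are those of~\cite{PC}, with the same numbers
and with the estimate~\eqref{eq.main} added. The central one is
Theorem~\ref{thm.2}. All proofs are in the Appendix.

\subsection{The time-invariant case}

\begin{thm}\label{thm.1}
Let $W(k)\equiv W$. Dichotomy of~\eqref{eq.ineq} holds exactly when each strong
component of the graph of $W$ is isolated and aperiodic. Consensus dichotomy
holds exactly when this graph is strongly connected and aperiodic, that is,
when $W$ is primitive.
\end{thm}

\subsection{The time-varying case}

\begin{thm}\label{thm.2}
Fix $\ve>0$ and suppose that each $k\ge0$ admits $m>k$ with
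$\Phi(m,k)\in S_\ve$. Then every bounded solution of~\eqref{eq.ineq} satisfies
\begin{equation}\label{eq.main}
0\le M(k)-x_j(k)\le\frac{M(k)-c}{\ve^{\,n-1}}
\end{equation}
for all $j$ and $k$. Hence $x(k)\to c\one$, and~\eqref{eq.ineq} is consensus
dichotomic.
\end{thm}

No bound on the lengths $m-k$ is required.

\subsection{Bidirectional interaction}

\begin{thm}\label{thm.3}
The conclusions of Theorem~\ref{thm.2} also hold if, for some $\ve>0$,
\begin{enumerate}
\item $w_{ii}(k)\ge\ve$ and $w_{ij}(k)\in\{0\}\cup[\ve,1]$ for all $i,j,k$;
\item $w_{ij}(k)>0$ implies $w_{ji}(k)>0$;
\item the pairs $(i,j)$ with $\sum_k w_{ij}(k)=\infty$ form a strongly
connected graph on $V$.
\end{enumerate}
\end{thm}

\begin{rem}
The bound~\eqref{eq.main} is relative to $M(k)-c$. There can be no rate in
terms of $k$ alone, since $a(k)\one$ solves~\eqref{eq.ineq} for every
non-increasing scalar sequence $a(k)$.
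\end{rem}

\subsection{A necessary and sufficient condition}

For constant matrices, the necessity of the condition in Theorem~\ref{thm.2} is
noted in~\cite{PC}. Apart from finitely many initial instants, the condition is
always necessary.

\begin{thm}\label{thm.4}
Consensus dichotomy of~\eqref{eq.ineq} is equivalent to the existence of
$\ve>0$ and $K\ge0$ such that each $k\ge K$ admits $m>k$ with
$\Phi(m,k)\in S_\ve$.
\end{thm}

One cannot insist on $K=0$. Let $W(0)$ have a zero column and let
$W(k)=\one\one^\top/n$ for $k\ge1$. The condition then holds with $K=1$, while
every $\Phi(m,0)$ with $m>0$ has a zero column.

\section{Examples and Applications}

\subsection{Signed networks}

The motivating application in~\cite{PC} is the Altafini model
$\xi(k+1)=A(k)\xi(k)$, where the matrices $W(k)=(|a_{ij}(k)|)$ are stochastic.
By the triangle inequality, $x_i(k)=|\xi_i(k)|$ defines a non-negative solution
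of~\eqref{eq.ineq}. Under the hypotheses of Theorem~\ref{thm.2}
or~\ref{thm.3}, the moduli therefore have a common limit,
and~\eqref{eq.main} bounds their disagreement at every step.

\subsection{Vanishing weights}

The lower bound on the non-zero off-diagonal weights in Theorem~\ref{thm.3}
cannot simply be deleted. Take $n=2$, $w_{12}(k)=1/2$ and $w_{21}(k)=1/(k+2)$.
All other hypotheses hold with $\ve=1/2$. For $u(m)=\Phi(m,k)e_1$, each step
multiplies $u_1-u_2$ by $1/2-w_{21}(m)\in[0,1/2]$ and increases $u_2$ by
$w_{21}(m)(u_1(m)-u_2(m))$. Summing these increments gives
\[
\vp_{21}(m,k)=u_2(m)\le\frac{2}{k+2}\qquad(m\ge k).
\]
By Theorem~\ref{thm.4}, consensus dichotomy fails, although the equation
$x(k+1)=W(k)x(k)$ reaches consensus exponentially fast.

\section{Conclusions}

Under the hypotheses of~\cite{PC}, consensus dichotomy follows from the
monotonicity of the maximum and a uniform lower bound on the columns of
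suitable matrix products. The proof of Theorem~\ref{thm.4} shows that such a
bound holds at large times whenever the inequality is consensus dichotomic. The
more general reciprocity conditions of~\cite{PCC} have not been considered
here.

\section*{Appendix: Proofs of Theorems~\ref{thm.1}--\ref{thm.4}}
\setcounter{subsection}{0}

The sufficiency proofs involve the solution only through the following lemma.

\begin{lem}\label{lem.1}
If $\Phi(m,k)e_j\ge\gamma\one$ for some $m\ge k$ and $\gamma>0$, then every
bounded solution of~\eqref{eq.ineq} satisfies
$M(k)-x_j(k)\le(M(k)-c)/\gamma$.
\end{lem}

\begin{proof}
Let $d=M(k)-x_j(k)\ge0$. Then $x(k)\le M(k)\one-d\,e_j$, and multiplication by
$\Phi(m,k)$ gives
\begin{equation}\label{eq.drop}
x(m)\le\bigl(M(k)-\gamma d\bigr)\one .
\end{equation}
Thus $c\le M(m)\le M(k)-\gamma d$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.2} and~\ref{thm.3}}

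We claim that for every $k$ and every non-empty $J\subsetneq V$ there are $m>k$
and $i\notin J$ with
\begin{equation}\label{eq.grow}
\Phi(m,k)\one_J\ge\ve\one_{J\cup\{i\}} .
\end{equation}

For Theorem~\ref{thm.2}, choose $m$ with $\Phi(m,k)\in S_\ve$. The diagonal
entries give~\eqref{eq.grow} in the rows of $J$. Strong connectivity supplies
an entry $\vp_{il}(m,k)\ge\ve$ with $i\notin J$ and $l\in J$, which gives it in
row $i$.

For Theorem~\ref{thm.3}, let $t\ge k$ be the first instant with $w_{il}(t)>0$
for some $i\notin J$ and $l\in J$. It exists by condition~3. By condition~2, no
arc joins $J$ and its complement in either direction at the times $k\le s<t$,
so $W(s)\one_J=\one_J$. Condition~1 now gives
$\Phi(t+1,k)\one_J=W(t)\one_J\ge\ve\one_{J\cup\{i\}}$.

Fix $j$ and $k$. Starting from $J=\{j\}$, apply~\eqref{eq.grow} on $n-1$
consecutive time intervals, each time to the set just obtained. The last set is
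$V$, so at the final instant $m$ we have
\[
\Phi(m,k)e_j\ge\ve^{\,n-1}\one .
\]
Lemma~\ref{lem.1} yields~\eqref{eq.main}. Since $M(k)\to c$, it follows that
$x_j(k)\to c$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.1}}

If $W$ is primitive, all entries of some power $W^q$ are at least some
$\gamma>0$. Lemma~\ref{lem.1} with $m=k+q$ gives consensus dichotomy. If all
strong components are isolated and aperiodic, then $W$ is a direct sum of
primitive stochastic blocks. The same argument applies to each block and gives
dichotomy.

Necessity follows from three bounded solutions, the first of which simplifies
an example in~\cite{PC}.

Suppose that an arc $(i,j)$ joins different components. Let $J$ consist of $j$
and the nodes reachable from it. Then $i\notin J$ and no arc leaves $J$, so
$W\one_J\ge\one_J+w_{ij}e_i$. The sequence alternating between $\one_J$ and
$\one_J+w_{ij}e_i$ satisfies $x(k+1)\le W\one_J\le Wx(k)$ and has no limit.
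Dichotomy therefore requires isolated components.

If an isolated component has period $p>1$, its cyclic classes satisfy
$W\one_{C_r}=\one_{C_{r+1}}$. Then $x(k)=\one_{C_k}$ is a solution with no
limit. Dichotomy therefore also requires aperiodicity.

Finally, if there are several isolated components, the indicator of one of them
is a constant solution that is not a multiple of $\one$. Consensus dichotomy
therefore requires a single component.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.4}}

Sufficiency is Theorem~\ref{thm.2} with time counted from $K$.

Assume consensus dichotomy. For fixed $j$ and $k$, the sequence equal to $\one$
for $m<k$ and to $\Phi(m,k)e_j$ for $m\ge k$ is a bounded solution. Hence
$\Phi(m,k)e_j\to\pi_j(k)\one$ as $m\to\infty$, for some $\pi_j(k)\ge0$. It is
enough to prove that
\[
\alpha=\liminf_{k\to\infty}\min_j\pi_j(k)>0 .
\]
Indeed, for each large $k$, all entries of $\Phi(m,k)$ then exceed
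$\ve=\alpha/2$ once $m$ is large.

Suppose that $\alpha=0$. Choose instants $1\le k_1<k_2<\cdots$ and indices
$j_s$ recursively so that $\pi_{j_s}(k_s)<4^{-s}$, taking $k_{s+1}$ so large
that
\[
u_s(m):=\Phi(m,k_s)e_{j_s}\le4^{-s}\one\quad(m\ge k_{s+1}-1).
\]
Set $u_s(m)=0$ for $m<k_s$. Each $-u_s$ solves~\eqref{eq.ineq}. So does
$x=-\sum_s u_s$, where the sum is finite at each instant.

At any instant, at most one $u_s$ violates the bound $4^{-s}\one$, and that
term is at most $\one$. Since $\sum_{s\ge1}4^{-s}=1/3$, we get
$-\frac43\one\le x(m)\le0$. However, for every $s$,
\[
x_{j_s}(k_s-1)\ge-\tfrac13,\qquad x_{j_s}(k_s)\le-1 .
\]
This bounded solution has no limit, a contradiction.\hfill$\blacksquare$

\end{document}
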